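# ON CROSS-VALIDATING THE WHOLE KERNEL IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Consider the model $Y_i=\theta(i/n)+\varepsilon_i$, with i.i.d. centered errors of variance $\sigma^2>0$ and finite fourth moment. We let cross-validation choose every off-center weight of a symmetric nonnegative kernel of half-width at most $1/2$. The resulting estimate is strongly consistent for continuous $\theta$. If $\theta\in C^2$ has no period in $(0,1/2]$, its average squared error is asymptotic in probability to

$$5\sigma^2(3n\log n)^{-1/2}\qquad\text{or}\qquad 8\sigma^2(6n\log n)^{-1/2},$$

according as $\theta'$ does or does not vanish at both endpoints. The selected kernel is a sparse random comb, whose envelope in the first case is Gaussian. Restricting the search to unimodal kernels makes it asymptotically optimal within that class, and in the first case it then finds the Epanechnikov kernel.

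*Key words and phrases.* Cross-validation, kernel choice, nonparametric regression, overfitting, maximum entropy.

**1. Introduction.** For a fixed kernel, Wong (1983) proved that the cross-validated bandwidth gives a strongly consistent regression estimate. Asymptotic optimality of such selectors was obtained by Rice (1984), Härdle and Marron (1985) and Li (1987). Later work enlarged the family searched, for instance to bandwidth matrices (Conn and Li, 2017) and, with a penalized criterion, to collections of kernels (Halconruy and Marie, 2020). Gokcesu and Gokcesu (2023) formulate the leave-one-out choice of all weights of a tapered cyclic moving average as a quadratic program, and study the optimization problem. The nearest statistical theory is that of convex aggregation (Juditsky and Nemirovski, 2000; Tsybakov, 2003), where the worst-case price of mixing about $n$ given predictors is of order $(\log n/n)^{1/2}$. The present paper finds the exact loss, and the form of the selected kernel, when all weights are cross-validated. The loss is smaller than the aggregation rate by a factor of order $\log n$.

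The observations are

$$Y_i=\theta(t_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Put $N=\lfloor n/2\rfloor$. Let $\mathcal P$ be the set of probability vectors $p=(p_1,\dots,p_N)$, and $\mathcal U$ the subset of nonincreasing ones. We regard $p_\alpha$ as the value of the kernel at lag $\alpha$, and set $p_\alpha=0$ for $\alpha>N$. Cross-validation never sees the central weight. We take $p_0=\max_{\alpha\ge1}p_\alpha$, the least value that puts a maximum at the origin. The Nadaraya–Watson estimate and its leave-one-out version are

$$\hat\theta(t_i)=\frac{\sum_j p_{|j-i|}Y_j}{\sum_j p_{|j-i|}},\qquad 
\hat\theta_{-i}(t_i)=\frac{\sum_{j\ne i} p_{|j-i|}Y_j}{\sum_{j\ne i} p_{|j-i|}}. \tag{2}$$

Define

$$\mathrm{CV}(p)=n^{-1}\sum_i[\hat\theta_{-i}(t_i)-Y_i]^2,\qquad 
\mathrm{ERR}(p)=n^{-1}\sum_i[\hat\theta(t_i)-\theta(t_i)]^2. \tag{3}$$

Let $p^*$ and $p^\circ$ be any measurable minimizers of CV over $\mathcal P$ and $\mathcal U$ respectively.

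Our question comes from two details of Wong's paper. His introduction takes the kernel to be unimodal, but the only shape conditions in his theorem are positivity, symmetry and a maximum at zero. Also, his proof writes the main noise term as a weighted average of the lagged products

$$Z_\alpha=n^{-1}\sum_{i\le n-\alpha}\varepsilon_i\varepsilon_{i+\alpha},$$

and such an average is at most $\max|Z_\alpha|$ whatever the weights are. Can the kernel itself then be left to cross-validation? If so, which kernel is chosen, and does unimodality matter?

Theorem 1 shows that consistency survives. Theorem 2, the main result, describes $p^*$ for smooth nonperiodic $\theta$. Its weight sits on about $(n\log n)^{1/2}$ lags at which $Z_\alpha$ happens to be large. The envelope of these weights balances squared bias against *entropy*, rather than against variance. This explains both the Gaussian shape and the absence of the size of $\theta''$ from the limiting loss. Theorem 3 gives the contrasting behavior of $p^\circ$.

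**2. Statement of results.** We use the following conditions.

(A1): $t_i=i/n$, and for each $n$ the errors are i.i.d. from a fixed law with mean $0$, variance $\sigma^2>0$ and finite fourth moment. The dependence between different $n$ is arbitrary.

(A2): $\theta\in C^2[0,1]$ is not constant.

(A3): There is no $a\in(0,1/2]$ with $\theta(t+a)=\theta(t)$ for all $t\in[0,1-a]$.

Condition (A1) is assumed throughout. Under (A2), put $\rho=4$ if $\theta'(0)=\theta'(1)=0$ and $\rho=3$ otherwise, and let

$$\kappa=[(1-1/\rho)\log n]^{1/2},\qquad T=2/(\kappa\sqrt n).$$

In lemmas and proofs we rescale to $\sigma=1$ and take $n$ large. Positive constants $c,C$ may depend on $\theta$ and the error law.

For vectors indexed by $i$, write $\langle x,y\rangle=n^{-1}\sum x_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Products and quotients are taken coordinatewise. For vectors indexed by $1\le\alpha\le N$, write

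$$|p|_1=\sum|p_\alpha|,\quad |p|^2=\sum p_\alpha^2,\quad |p|_*^2=\sum(1-\alpha/n)p_\alpha^2,\quad m_s(p)=\sum(\alpha/n)^sp_\alpha .$$

With $\varepsilon_j=0$ outside $[1,n]$, let

$$d_\alpha(i)=\tfrac12\sum_{j=i\pm\alpha,\ 1\le j\le n}[\theta(t_j)-\theta(t_i)],\qquad e_\alpha(i)=\tfrac12(\varepsilon_{i+\alpha}+\varepsilon_{i-\alpha}),$$

$$u_p=\sum p_\alpha d_\alpha,\qquad e_p=\sum p_\alpha e_\alpha,\qquad G(i)=\tfrac12\sum_{j\ne i}p_{|j-i|}.$$

Then $\frac12\le G\le1$, and $G$ is monotone on $i\le N$ and on $i>N$. The errors $\hat\theta_{-i}(t_i)-\theta(t_i)$ form the vector $x_p=(u_p+e_p)/G$. As in Wong (1983),

$$\mathrm{CV}(p)=\|\varepsilon\|^2+\|x_p\|^2-2\langle x_p,\varepsilon\rangle,\qquad 
\hat\theta-\theta=x_p+b(\varepsilon-x_p), \tag{4}$$

where $b=p_0/(2G+p_0)\le\min(p_0,\frac12)$. In particular,

$$\big|\mathrm{ERR}(p)^{1/2}-\|x_p\|\big|\le p_0\,\mathrm{CV}(p)^{1/2}. \tag{5}$$

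Finally, put $\ell=(\log n/n)^{1/2}$ and

$$B(p)=\|u_p/G\|^2,\qquad R(p)=B(p)+\tfrac12|p|_*^2,\qquad g(p)=\sup_w|\langle wx_p,\varepsilon\rangle|,$$

where $w$ ranges over vectors with entries in $[0,1]$ and total variation at most $1$. All lemmas are proved in Section 3.

LEMMA 1. *Let $\theta$ be bounded. There are random variables $\Delta_n$, with $\Delta_n\to0$ a.s. and $\Delta_n=O_p(\ell)$, such that $|\|\varepsilon\|^2-1|\le\Delta_n$ and, for all $p\in\mathcal P$,*

$$g(p)\le\Delta_n,\qquad cR(p)-\Delta_n\le\|x_p\|^2\le CR(p)+\Delta_n .$$

Together with (4), this gives

$$R(p^*)\le C\big(\min_{\mathcal P}R+\Delta_n\big),\qquad R(p^\circ)\le C\big(\min_{\mathcal U}R+\Delta_n\big). \tag{6}$$

THEOREM 1. *Under* (A1), *if $\theta$ is continuous, then $\mathrm{ERR}(p^*)\to0$ and $\mathrm{ERR}(p^\circ)\to0$ a.s.*

PROOF. Uniform weights on the first $\lfloor\sqrt n\rfloor$ lags have $R\to0$. By (6), $R\to0$ a.s. at either minimizer. Hence $\|x_p\|\to0$, $p_0\le|p|\to0$ and $\mathrm{CV}(p)\to1$ there. Now apply (5). ∎

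The remainder in Lemma 1 is larger than the loss we wish to find, so we need a finer expansion. In Lemmas 2 and 3, either $\mathcal C=\mathcal P$ and (A2), (A3) hold, or $\mathcal C=\mathcal U$ and (A2) holds. Let $\mathcal N=\{p\in\mathcal C:R(p)\le n^{-1/3}\}$.

LEMMA 2. (a) *$m_2(p)^2+m_1(p)^\rho\le CB(p)$ on $\mathcal C$, and $\min_{\mathcal C}R\asymp n^{-\rho/(\rho+1)}$.*

(b) *Uniformly on $\mathcal N$,*

$$\|x_p\|^2=R(p)[1+o_p(1)],\qquad \langle x_p,\varepsilon\rangle=\sum p_\alpha Z_\alpha+o_p(R(p)+T).$$

(c) *If $\mathcal C=\mathcal U$, then $g(p)=o_p(R(p))$ uniformly on $\mathcal N$.*

Given a scale $h$, let $\mu_p$ put mass $p_\alpha$ at $\alpha/(nh)$. For a probability measure $\mu$ on $[0,\infty)$, define

$$\beta(\mu)=\Big(\int y^2d\mu\Big)^2\quad(\rho=4),\qquad 
\beta(\mu)=\int_0^\infty\Big[\frac{\int_{(x,\infty)}y\,d\mu}{1+\mu[0,x]}\Big]^2dx\quad(\rho=3).$$

Dilating $\mu$ by $s$ multiplies $\beta$ by $s^\rho$. By dominated convergence, $\beta$ is continuous along weakly convergent sequences with bounded third moments.

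LEMMA 3. *There are constants $J_n\asymp1$, depending on $\theta$ and $\mathcal C$, with the following property. Suppose $nh\to\infty$, $h\log n\to0$, and $p=p^{(n)}\in\mathcal C$ satisfies $\mu_p\Rightarrow\mu$.*

(a) *If $B(p)=O(h^\rho)$, then $\liminf B(p)/(J_nh^\rho)\ge\beta(\mu)$.*

(b) *If the $\mu_p$ have bounded third moments, there are $\tilde p\in\mathcal C$ with*

$$B(\tilde p)/(J_nh^\rho)\to\beta(\mu),\qquad|\tilde p-p|_1=O(h^2\log^2n),\qquad|\tilde p-p|=o(|p|+h^2).$$

*The same holds along subsequences.*

For the analysis of $p^*$, take $\mathcal C=\mathcal P$ and define $h$, $\tau>0$ and $\zeta_\alpha$ by

$$J_nh^\rho=T,\qquad nhT\varphi(\tau)=\kappa,\qquad \zeta_\alpha=\kappa(\sqrt nZ_\alpha-\tau), \tag{7}$$

where $\varphi$ is the standard normal density. Since $nhT=n^{(1-1/\rho)/2+o(1)}$, we have $\tau/\kappa\to1$.

Let $\mathcal V$ consist of the continuous $V$ on $[0,\infty)$ such that $\int e^{-V}=1$ and $V(x)-\sqrt x$ has a finite limit at infinity. Choose a countable subset $\mathcal V_0$ which is dense for the uniform distance. Each $V$ determines a comb

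$$p^V_\alpha=T\,[\zeta_\alpha-V(\alpha/nh)]_+ .$$

LEMMA 4. *Fix $V\in\mathcal V$. With probability tending to one, $\max|\zeta_\alpha|\le\log^2n$, $\max p^V_\alpha\le T\log^2n$, and $p^V_\alpha=0$ for all $\alpha>nh\log^3n$. For continuous $\chi$ of polynomial growth and $v>0$, in probability,*

$$\sum p^V_\alpha\chi(\alpha/nh)\to\int\chi e^{-V},\qquad |p^V|^2/T\to2,\qquad T\,\#\{\alpha:p^V_\alpha>vT\}\to e^{-v}.$$

For $\mu$ with finite mean, let $H(\mu)=-\int f\log f$ if $\mu$ has a density $f$, and $H(\mu)=-\infty$ otherwise. Put $\Psi=\beta-H$, and let $\Psi_0$ be its infimum over such $\mu$.

LEMMA 5. *$H(\mu)=\inf_{V\in\mathcal V_0}\int Vd\mu$, and $\Psi_0=\inf_{V\in\mathcal V_0}\Psi(e^{-V})$.*

THEOREM 2. *Under* (A1)–(A3), *the following limits hold in probability.*

(a) *$\mathrm{ERR}(p^*)/T\to\sigma^2(1+1/\rho)$. That is,*

$$(n\log n)^{1/2}\,\mathrm{ERR}(p^*)\to
\begin{cases}5\sigma^2/\sqrt3&\text{if }\theta'(0)=\theta'(1)=0,\\ 8\sigma^2/\sqrt6&\text{otherwise.}\end{cases}$$

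(b) *$T\,\#\{\alpha:p^*_\alpha>vT\}\to e^{-v}$ for every $v>0$.*

(c) *If $\rho=4$, there are constants $h\asymp(n\log n)^{-1/8}$ such that, for every $x>0$,*

$$\sum_{1\le\alpha\le nhx}p^*_\alpha\to\frac2{\sqrt\pi}\int_0^xe^{-y^2}dy .$$

Thus for $\rho=4$ the kernel is spread over $n^{7/8+o(1)}$ lags. Nearly all its mass lies on $n^{1/2+o(1)}$ of them, with exponentially distributed heights.

PROOF. It suffices to find, within any subsequence, a further one along which the conclusions hold a.s. Choose it so that, almost surely, $n^{2/5}\Delta_n\to0$, the $o_p$ terms of Lemma 2 become $o$ terms, and the assertions of Lemma 4 hold. For the last requirement we use $V\in\mathcal V_0$, rational $v$, and a countable convergence-determining family of $\chi$ together with $1$ and $x^3$. Fix such a realization. By (6), eventually $p^*\in\mathcal N$.

The vector $p^*$ minimizes $F(p)=[\mathrm{CV}(p)-\|\varepsilon\|^2]/T+\kappa\tau$. Since $2Z_\alpha=T(\zeta_\alpha+\kappa\tau)$, Lemma 2 gives, uniformly on $\mathcal N$,

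$$F(p)=\frac{B(p)}T+\frac{|p|_*^2}{2T}-\sum p_\alpha\zeta_\alpha+o\Big(1+\frac{R(p)}T\Big). \tag{8}$$

*Upper bound.* Take $V\in\mathcal V_0$ and $p=p^V/|p^V|_1$. By Lemma 4, $|p^V|_1\to1$, $|p|_*^2/2T\to1$, and $\mu_p\Rightarrow e^{-V}$ with bounded third moments. Also

$$\sum p_\alpha\zeta_\alpha=\sum p_\alpha p^V_\alpha/T+\int Vd\mu_p\to2+H(e^{-V}).$$

Passing to the vector $\tilde p$ of Lemma 3(b) changes the second and third terms of (8) by $o(1)$. Hence $\tilde p\in\mathcal N$ and $F(\tilde p)\to\Psi(e^{-V})-1$. By Lemma 5,

$$\limsup F(p^*)\le\Psi_0-1. \tag{9}$$

*Lower bound.* Insert $\zeta_\alpha\le p^V_\alpha/T+V(\alpha/nh)$ in (8) and complete the square. Since $\alpha/n\to0$ uniformly on the support of $p^V$, we obtain, for each $V\in\mathcal V_0$,

$$F(p)\ge\frac{B(p)}T-\int Vd\mu_p+\frac{|p-p^V|_*^2}{2T}-1-o\Big(1+\frac{R(p)}T\Big). \tag{10}$$

By Lemma 2(a),

$$\int Vd\mu_p\le C+[m_1(p)/h]^{1/2}\le C+C[B(p)/T]^{1/(2\rho)}.$$

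Moreover $|p-p^V|_*^2\ge\frac12|p|_*^2-O(T)$. So (9) and (10) force $R(p^*)=O(T)$, and the measures $\mu_{p^*}$ have bounded means.

*Identification of the limit.* Consider any further subsequence along which $\mu_{p^*}\Rightarrow\mu$ and $B(p^*)/T\to\beta^*$. Then $\int Vd\mu_{p^*}\to\int Vd\mu$, because $V$ grows like $\sqrt x$. From (9) and (10),

$$\beta^*-\int Vd\mu+\limsup\frac{|p^*-p^V|_*^2}{2T}\le\Psi_0\le\beta(\mu)-H(\mu).$$

Lemma 3(a) gives $\beta^*\ge\beta(\mu)$. Dropping the square and optimizing over $V$, we find that $H(\mu)$ is finite, that $\beta^*=\beta(\mu)$, and that $\mu$ minimizes $\Psi$. Restoring the square gives

$$\limsup|p^*-p^V|_*^2/2T\le\int Vd\mu-H(\mu), \tag{11}$$

and the right side can be made arbitrarily small.

Dilation of $\mu$ by $s$ changes $\Psi(\mu)$ to $s^\rho\beta(\mu)-H(\mu)-\log s$. This is least at $s=1$, so $\beta(\mu)=1/\rho$. By (11) and Lemma 4, $|p^*|_*^2/2T\to1$ and

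$$p_0^*\le\max_\alpha p^V_\alpha+|p^*-p^V|,\qquad\text{whence}\quad p_0^*=o(T^{1/2}).$$

Thus $R(p^*)/T\to1+1/\rho$, and (a) follows from Lemma 2(b) and (5).

For any $\eta>0$,

$$T\,\#\{\alpha:|p^*_\alpha-p^V_\alpha|>\eta T\}\le|p^*-p^V|^2/(\eta^2T).$$

So (11) transfers the last limit of Lemma 4 to $p^*$, which proves (b).

If $\rho=4$, then $\int y^2d\mu=1/2$, and $\mu$ has the largest entropy among laws on $[0,\infty)$ with this second moment. Its density is therefore $2\pi^{-1/2}e^{-y^2}$, which proves (c). None of these limits depends on the further subsequence. ∎

THEOREM 3. *Under* (A1) *and* (A2), *$\mathrm{ERR}(p^\circ)/\min_{\mathcal U}\mathrm{ERR}\to1$ in probability, and both are of exact order $n^{-\rho/(\rho+1)}$ in probability. If $\rho=4$, there are constants $h\asymp n^{-1/5}$ such that*

$$\int_0^\infty\big[nh\,p^\circ_{\lceil nhx\rceil}-\tfrac32(1-x^2)_+\big]^2dx\to0\quad\text{in probability.}$$

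PROOF. Take $\mathcal C=\mathcal U$ and $R_0=\min_{\mathcal U}R$, and again argue along a.s. convergent subsequences. By (4), (6) and Lemma 2, $R(p^\circ)/R_0\to1$. The vector $b(1-b)$ is an admissible $w$, so (4) gives

$$\big|\mathrm{ERR}(p)-\|(1-b)x_p\|^2-\|b\varepsilon\|^2\big|\le2g(p).$$

Off $\mathcal N$, Lemma 1 now gives $\mathrm{ERR}\ge cn^{-1/3}$. On $\mathcal N$, Lemma 2 gives $\mathrm{ERR}=R[1+o(1)]+\|b\varepsilon\|^2$. The first assertion will follow once $p=p^\circ$ is shown to satisfy $p_1^2=o(R_0)$.

Fix $k$, replace each $p_\alpha$ by $\min(p_\alpha,p_k)$, and renormalize. The mass removed is at most $k|p|=O(R_0^{1/2})$, and it lies on lags with $\|d_\alpha\|=O(1/n)$. Hence $B$ changes by $o(R_0)$, and

$$R_0\le R(p)-\tfrac14(p_1^2-p_k^2)+o(R_0).$$

Since $p_k^2\le|p|^2/k\le4R(p)/k$ and $k$ is arbitrary, $p_1^2=o(R_0)$.

For $\rho=4$, put $h=[15/(4nJ_n)]^{1/5}$ and $f_p(x)=nh\,p_{\lceil nhx\rceil}$. On $\mathcal U$ we have $\alpha p_\alpha\le1$, so $|p|^2-|p|_*^2\le1/n$ and

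$$nhR(p)=\tfrac{15}4B(p)/(J_nh^4)+\tfrac12\int f_p^2+O(h).$$

The strictly convex functional $\Phi(f)=\frac{15}4(\int y^2f)^2+\frac12\int f^2$ is minimized among densities by $f_0=\frac32(1-y^2)_+$. Indeed its gradient there, $\frac32\max(1,y^2)$, is least on the support of $f_0$. This is the calculation of Epanechnikov (1969).

Lemma 3(b), applied to a discretization of $f_0$, gives $\limsup nhR(p^\circ)\le\Phi(f_0)$. The densities $f_{p^\circ}$ are therefore bounded in $L^2$, and they are tight by Lemma 2(a). By Lemma 3(a) and weak lower semicontinuity of the norm, every weak limit is $f_0$ and the norms converge. So the convergence is strong. ∎

The theorems do not identify the limiting shapes for $\rho=3$, and Theorem 2 does not cover constant or periodic $\theta$.

**3. Proof of the lemmas.** We use four known inequalities.

(I1) For independent centered $X_1,\dots,X_k$ with bounded fourth moments,

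$$P\Big(\max_j\Big|\sum_{i\le j}X_i\Big|>y\Big)\le Cky^{-4}+Ce^{-cy^2/k}.$$

This is the inequality of Fuk and Nagaev (1971), combined with Etemadi's maximal inequality.

(I2) For independent centered random trigonometric polynomials $f_j$ of degree at most $n$,

$$E\sup\Big|\sum f_j\Big|^2\le C\log n\sum E\sup|f_j|^2.$$

This Salem–Zygmund bound follows by symmetrizing and applying Hoeffding's inequality on a grid of $Cn$ points.

(I3) Let $\mathcal A=-\mathcal A$ be a set of matrices of Frobenius norm at most $d$. Let $\Gamma=\int_0^\infty[\log\mathsf N(y)]^{1/2}dy$, where $\mathsf N(y)$ is its covering number in operator norm. For independent random signs $r_j$,

$$E\sup_{A\in\mathcal A}\Big|\sum_{j\ne k}(A^{\mathsf T}A)_{jk}r_jr_k\Big|\le C(d\Gamma+\Gamma^2).$$

See Krahmer, Mendelson and Rauhut (2014), Theorem 1.4 and (2.1).

(I4) Consider $k$ centered, uncorrelated variables of unit variance and bounded fourth moments, with dependency neighborhoods of size at most three. Their standardized sum is within $Ck^{-1/2}$ of the standard normal law in Wasserstein distance (Ross, 2011, Section 3.2).

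PROOF OF LEMMA 1. Let $\delta=(\log n)^{-5}$ and $D=\{i:i\le\delta n\text{ or }i>n-\delta n\}$. With $I$ ranging over integer intervals in $[1,n]$, put

$$M=\max_{I,\ \gamma\ne0}\Big|n^{-1}\sum_{i\in I}\varepsilon_i\varepsilon_{i+\gamma}\Big|,\qquad 
L_\alpha=\max_{I,\ |\gamma|\le N}\Big|n^{-1}\sum_{i\in I}d_\alpha(i)\varepsilon_{i+\gamma}\Big|.$$

Define $M'$ like $M$, but with $I\subset D$.

For fixed $\gamma$, splitting by the parity of $\lfloor i/|\gamma|\rfloor$ divides the products $\varepsilon_i\varepsilon_{i+\gamma}$ into two families, each consisting of independent variables. Apply (I1) and sum over the fewer than $2n$ values of $\gamma$. The choices $(k,y)=(n,\eta n)$, $(n,Cn\ell)$ and $(\lceil\delta n\rceil,\delta^{1/4}n\ell)$ give respectively

$$M\to0\ \text{a.s.},\qquad M=O_p(\ell),\qquad M'=o_p((n\log n)^{-1/2}). \tag{12}$$

In the first case the probabilities are $O(n^{-2})$, so the Borel–Cantelli lemma applies.

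Next truncate the errors at a level $z$, which shifts their mean by $O(z^{-3})$. Apply Bernstein's inequality to the at most $n^4$ linear forms involved. Outside $\{\max|\varepsilon_i|>z\}$ and an event of probability $O(n^{-2})$,

$$L_\alpha\le C\big[\|d_\alpha\|\ell+\|d_\alpha\|_\infty(z\log n/n+z^{-3})\big]\quad\text{for all }\alpha.$$

The fourth moment gives $\sum_n nP(|\varepsilon_1|>n^{1/2})<\infty$ and $nP(|\varepsilon_1|>n^{1/4})\to0$. Hence $\max L_\alpha\to0$ a.s. and, uniformly in $\alpha$,

$$L_\alpha=O_p\big(\|d_\alpha\|\ell+\|d_\alpha\|_\infty n^{-3/4}\log n\big). \tag{13}$$

The multipliers $w/G$ and $G^{-2}$ have uniformly bounded size and total variation. Summation by parts therefore gives

$$|\langle wu_p/G,\varepsilon\rangle|+|\langle u_p/G^2,e_p\rangle|+|\langle u_p,e_p\rangle|\le C\sum p_\alpha L_\alpha, \tag{14}$$

and likewise $|\langle we_p/G,\varepsilon\rangle|\le CM$.

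In the expansion of $\|e_p\|^2$, products of distinct errors contribute at most $M$ in absolute value. The squares contribute between $\frac14|p|^2\|\varepsilon\|^2$ and $\frac12|p|^2\|\varepsilon\|^2$. Also $\|u_p+e_p\|\le\|x_p\|\le2\|u_p+e_p\|$. The required inequalities thus hold with

$$\Delta_n=C\big(M+\max L_\alpha+|\|\varepsilon\|^2-1|\big).$$

The last term is $O_p(n^{-1/2})$, and it tends to zero a.s. by the complete convergence theorem of Hsu and Robbins (1947). ∎

PROOF OF LEMMA 2. We first show that even weights chosen after seeing the noise leave the variance term essentially unchanged. The method is the one used to prove restricted isometry for random convolutions (Krahmer, Mendelson and Rauhut, 2014).

LEMMA 2A. *Uniformly on $\mathcal P$, both $\|e_p\|^2-\frac12|p|_*^2$ and $\|1_De_p\|^2$ are $o_p(|p|^2+n^{-9/10})$.*

PROOF. Let $\Omega$ be $\{1,\dots,n\}$ or $D$. Let $A_p$ be the matrix with zero diagonal and other entries $\frac12 1_\Omega(i)p_{|j-i|}$, so that $A_p\varepsilon=1_\Omega e_p$. Let $X_j$ be $\varepsilon_j1(|\varepsilon_j|\le\log n)$ minus its mean. Then $\operatorname{Var}(\varepsilon_j-X_j)\le C/\log^2n$. By Parseval's identity and (I2),

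$$\|A_p(\varepsilon-X)\|^2\le n^{-1}|p|^2\sup_\omega\Big|\sum_j(\varepsilon_j-X_j)e^{\mathrm ij\omega}\Big|^2=o_p(|p|^2).$$

It thus suffices to treat $\|A_pX\|^2$.

Its diagonal part is $\frac14\sum_{\gamma\ne0}p_{|\gamma|}^2\,n^{-1}\sum_{i\in\Omega}X_{i+\gamma}^2$, with $X_j=0$ outside $[1,n]$. By Kolmogorov's maximal inequality, replacing $X_j^2$ by $1$ for $1\le j\le n$ costs $o_p(|p|^2)$. The result is $\frac12|p|_*^2$ for the full index set, and $O(\delta|p|^2)$ for $D$.

Write the off-diagonal part as $Q_p(X)/n$. We have

$$\|A_p-A_q\|_{\rm op}\le\sup_\omega\Big|\sum(p_\alpha-q_\alpha)\cos\alpha\omega\Big|\le|p-q|_1 .$$

Following Maurey's method, let $q$ be the empirical law of $k$ draws from $p$. By (I2), some such $q$ makes the middle expression at most $C(\log n/k)^{1/2}$, and there are at most $n^k$ possible $q$. For the family $\{\pm A_p\}$ this gives $\log\mathsf N(y)\le Cy^{-2}\log^2n$. For $y<1/n$, use instead the volume bound $Cn\log(3/y)$. Together these give $\Gamma\le C\log^2n$. The Frobenius norm of $A_p$ is at most $|p|\sqrt n$.

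A supremum of $|Q_p(X)|$ is convex in each $X_j$ separately. Since $X_j$ is centered and $|X_j|\le2\log n$, the expectation cannot decrease when $X_j$ is replaced by $2r_j\log n$. By (I3),

$$E\sup_{|p|\le s}|Q_p(X)|\le Cs\sqrt n\log^6n\qquad(s\ge n^{-1/2}).$$

Every $p$ has $n^{-1/2}\le|p|\le1$. Summing over dyadic $s$ gives, uniformly,

$$Q_p(X)/n=O_p(|p|\,n^{-1/2}\log^7n)=o_p(|p|^2+n^{-9/10}).\qquad∎$$

*Part* (a). Write $a=\alpha/n$. Taylor's theorem gives, uniformly in $i$ and $\alpha$,

$$d_\alpha(i)=\tfrac a2\theta'(0)1(i\le\alpha)-\tfrac a2\theta'(1)1(i>n-\alpha)+O(a^2). \tag{15}$$

Hence $\|d_\alpha\|_\infty\le Ca^{\rho-2}$ and $\|d_\alpha\|\le Ca^{\rho/2}$. Also

$$-\langle d_\alpha,\theta\rangle=\frac1{2n}\sum_{i\le n-\alpha}[\theta(t_{i+\alpha})-\theta(t_i)]^2
=\frac{a^2}2\Big\{\int_0^{1-a}\Big[\int_0^1\theta'(t+sa)\,ds\Big]^2dt+O(n^{-1})\Big\}. \tag{16}$$

The outer integral is continuous in $a$. It is positive on some $[0,a_0]$ under (A2), and on all of $[0,1/2]$ under (A3). For nonincreasing $q\ge0$, the lags with $a\le a_0$ carry at least a fixed fraction of $m_2(q)$. So in either case, for $q$ in the cone $\mathcal C^+$ of nonnegative multiples of members of $\mathcal C$,

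$$m_2(q)\le-C\langle u_q,\theta\rangle\le C\|u_q\|. \tag{17}$$

As $\|u_p\|^2\le B(p)$, this proves $m_1^4\le m_2^2\le CB$.

If $\rho=3$, suppose for definiteness that $\theta'(0)\ne0$. Use (15) for $i\le N$, together with

$$\sum_{\alpha\ge i}(\alpha/n)p_\alpha\ge[m_1-(i-1)/n]_+ .$$

Squaring and summing over $i$ gives $m_1^3\le C(\|u_p\|^2+m_2^2)\le CB$.

At least half the mass of $p$ lies on $\alpha\le2nm_1$, so $|p|^2\ge1/(8nm_1)$. Thus

$$R\ge c[m_1^\rho+1/(nm_1)]\ge cn^{-\rho/(\rho+1)}.$$

Uniform weights on the first $k$ lags have $R\le C[(k/n)^\rho+1/k]$, which gives the matching upper bound.

*Part* (b). We have $m_{\rho/2}\le m_2^{\rho/4}\le CR^{\rho/8}$ and $m_1\le CR^{1/4}$. By (13),

$$\sum p_\alpha L_\alpha=O_p\big(R^{\rho/8}\ell+R^{1/4}n^{-3/4}\log n\big)=o_p(R).$$

The last step uses $R\ge cn^{-4/5}$ when $\rho=4$, and $R\ge cn^{-3/4}$ when $\rho=3$. So all terms in (14) are $o_p(R)$, uniformly on $\mathcal C$.

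For $p\in\mathcal N$ and $i\notin D$, Markov's inequality gives $1-G(i)\le m_1/\delta\le Cn^{-1/12}/\delta$. By Lemma 2A, $\|e_p/G\|^2=\frac12|p|_*^2+o_p(R)$, which proves the first expansion. Summing by parts separately on the two blocks of $D$ and on its complement,

$$\Big|\langle e_p/G,\varepsilon\rangle-\sum p_\alpha Z_\alpha\Big|=|\langle(G^{-1}-1)e_p,\varepsilon\rangle|\le C(M'+Mn^{-1/12}/\delta).$$

This is $o_p(T)$ by (12), which proves the second.

*Part* (c). Let $S(j,k)=\sum_{i\le j}\sum_{\alpha\le k}\varepsilon_ie_\alpha(i)$. The products $\varepsilon_i\varepsilon_{i+\alpha}$ are orthogonal, as are the products $\varepsilon_i\varepsilon_{i-\alpha}$. So the corresponding sum over any rectangle has second moment at most its area. The dyadic decomposition of Rademacher and Menshov, applied in both indices, gives

$$E\max_{j\le n,\ k\le K}S(j,k)^2\le CnK\log^4n .$$

Summing over dyadic $K$ shows that $\max_{j,k}S(j,k)^2/k=O_p(n\log^5n)$. For $p\in\mathcal U$,

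$$\sum_k(p_k-p_{k+1})\sqrt k\le\sum_kp_k/\sqrt k\le C|p|(\log n)^{1/2}.$$

Summation by parts in both indices now gives

$$\sup_w|\langle we_p/G,\varepsilon\rangle|=O_p(|p|n^{-1/2}\log^3n)=o_p(R).$$

The remaining part of $g(p)$ is covered by (14). ∎

PROOF OF LEMMA 3. *The case $\rho=3$.* Take $J_n=\theta'(0)^2+\theta'(1)^2$. For $i=\lfloor nhx\rfloor+1\le N$ we have $2G(i)=1+\mu_p[0,x]$. So (15) gives

$$\frac{u_p(i)}{G(i)}=h\,\theta'(0)\,\frac{\int_{(x,\infty)}y\,d\mu_p}{1+\mu_p[0,x]}+O(m_2(p)),$$

and a corresponding formula holds at the right end. Consequently

$$B(p)^{1/2}=[J_nh^3\beta(\mu_p)]^{1/2}+O(m_2(p)).$$

Under the hypothesis of (b), $m_2(p)=O(h^2)$, so we may take $\tilde p=p$. Under that of (a), $m_2(p)=O(h^{3/2})=o(h)$ by (17). Divide the pointwise formulas by $h$, and apply the portmanteau theorem and Fatou's lemma.

*The case $\rho=4$.* A little weight at distant lags may cancel part of the bias. To allow for this, define

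$$J_n=\inf_{q\in\mathcal C^+}\|\tfrac12\theta''+u_q\|^2 .$$

Taking $q=0$ shows $J_n\le C$. By (16),

$$-\langle\tfrac12\theta''+u_q,\theta\rangle\ge-\tfrac12\langle\theta'',\theta\rangle\to\tfrac12\int\theta'^2>0,$$

so $J_n\ge c$. Taylor's theorem in the interior, and (15) at the $2\alpha$ boundary indices, show that

$$\|d_\alpha/a^2-\tfrac12\theta''\|\ \text{ is bounded, and tends to $0$ as $a\to0$, uniformly in $n$.} \tag{18}$$

To *split $q\in\mathcal C^+$ at $k$* will mean to write $q=q'+q''$, with $q''_\alpha=q_\alpha1(\alpha>k)$ if $\mathcal C=\mathcal P$, and $q''_\alpha=\min(q_\alpha,q_k)$ if $\mathcal C=\mathcal U$. Then $q''\in\mathcal C^+$, and $q'\ge0$ vanishes beyond $k$.

For (a), split $p$ at $k=\lfloor Anh\rfloor$, with $A$ fixed. By (18) and the definition of $J_n$,

$$B(p)^{1/2}\ge\|u_p\|\ge m_2(p')[J_n^{1/2}-o(1)].$$

For $\mathcal U$ we have $kp_k\le2\mu_p[A/3,A]$. So in both cases

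$$\liminf h^{-2}m_2(p')\ge\int_{[0,A)}y^2d\mu-2A^2\mu[A/3,A].$$

By (17), $\mu$ has a finite second moment. Letting $A\to\infty$ proves (a).

For (b), we construct $r=r^{(n)}\in\mathcal C^+$ with

$$\|\tfrac12\theta''+u_r\|^2=J_n+o(1),\qquad m_2(r)\le C,\qquad|r|_1\le C\log^2n,\qquad|r|\to0. \tag{19}$$

Choose $q$ within $1/n$ of the infimum. By (17), $m_2(q)\le C$. Split $q$ at $k=\lfloor n/\log n\rfloor$ and put $r=q''/[1+m_2(q')]$. By (18), the first two properties hold. The third follows from $|q''|_1\le C(n/k)^2m_2(q)$.

For $\mathcal U$, the fourth holds because $\max r_\alpha\le|r|_1/k$. For $\mathcal P$, spread each $r_\alpha$ evenly over the $\lfloor\sqrt n\rfloor$ lags ending at $\alpha$. This makes $|r|\le Cn^{-1/4}|r|_1$. It preserves the other properties, because $\|d_\alpha-d_{\alpha'}\|\le Cn^{-1/4}$ when $|\alpha-\alpha'|\le\sqrt n$.

Now let $\tilde p$ be $p+m_2(p)r$, normalized to have mass one. Since $m_2(p)=O(h^2)$, the two distance bounds follow from (19). By (18) and the bounded third moments, $\|u_p-\frac12m_2(p)\theta''\|=o(h^2)$. Hence $\|u_{\tilde p}\|^2=J_nh^4[\beta(\mu)+o(1)]$.

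Finally, $\|u_{\tilde p}\|_\infty=O(h^2)$, and the normalizer of $\tilde p$ satisfies $n^{-1}\sum_i[1-G(i)]=m_1(\tilde p)\to0$. So $B(\tilde p)=\|u_{\tilde p}\|^2+o(h^4)$. ∎

PROOF OF LEMMA 4. By (12), $\max|\zeta_\alpha|=O_p(\log n)$. Since $V(x)\ge\sqrt x-C$, the first three assertions follow.

Put $m=\lfloor nh\log^3n\rfloor$ and $y_\alpha=\alpha/(nh)$. Let $\psi\in C^2$ vanish on $(-\infty,-1]$ and have bounded second derivative. We claim that, in probability,

$$T\sum_{\alpha\le m}\chi(y_\alpha)\,\psi(\zeta_\alpha-V(y_\alpha))\to\int_0^\infty\chi e^{-V}\cdot\int\psi(z)e^{-z}dz. \tag{20}$$

The lemma follows from (20). Indeed, we may assume $\chi\ge0$, and bracket each of the monotone functions $z_+$, $z_+^2$ and $1(z>v)$ between its convolutions with one-sided mollifiers.

To prove (20), replace $\psi$ by a function $\psi_n$ which is cut off smoothly between $\log^2n$ and $2\log^2n$. With probability tending to one the sum is unchanged. The left side becomes $TS$, where

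$$S=\sum_{\alpha\le m}\phi_\alpha(\sqrt nZ_\alpha),\qquad|\phi_\alpha'|+|\phi_\alpha''|\le\Lambda.$$

Here $\Lambda$ denotes a power of $\log n$, which may change from line to line.

*The mean.* By (I4), we may replace $\sqrt nZ_\alpha$ by a centered normal variable of variance $s=1-\alpha/n$. The resulting change in $E(TS)$ is at most $Tm\Lambda n^{-1/2}\le h\Lambda\to0$. By (7), the density of the corresponding $\zeta_\alpha$ at $z$ is $(nhT)^{-1}$ times

$$s^{-1/2}\exp\Big\{-\frac{\tau^2}2\Big(\frac1s-1\Big)-\frac{\tau z}{\kappa s}-\frac{z^2}{2\kappa^2s}\Big\}.$$

This expression tends to $e^{-z}$, locally uniformly in $z$ and uniformly in $\alpha\le m$. It is at most $Ce^{-z/2}$ for $z\ge\inf V-1$. So the normal version of $E(TS)$ is a Riemann sum of mesh $1/(nh)$, which tends to the right side of (20) by dominated convergence.

*The variance.* Each $\sqrt nZ_\alpha$ is affine in $\varepsilon_i$, with slope $2n^{-1/2}e_\alpha(i)$. Thus

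$$\partial_iS=2n^{-1/2}\sum_{\alpha\le m}\phi_\alpha'(\sqrt nZ_\alpha)e_\alpha(i),\qquad 
|\partial_i^2S|\le W_i=4\Lambda n^{-1}\sum_{\alpha\le m}e_\alpha(i)^2 .$$

Let $S_i$ and $S_i'$ be the values of $S$ and $\partial_iS$ at $\varepsilon_i=0$. These and $W_i$ are independent of $\varepsilon_i$, and

$$|S-S_i|\le|\varepsilon_iS_i'|+\varepsilon_i^2W_i,\qquad|S_i'|\le|\partial_iS|+|\varepsilon_i|W_i .$$

The Efron–Stein inequality gives

$$\operatorname{Var}S\le\sum_iE(S-S_i)^2\le C\sum_i\big[E(\partial_iS)^2+EW_i^2\big].$$

By Parseval's identity,

$$\sum_i(\partial_iS)^2\le\Lambda mn^{-1}\sup_\omega\Big|\sum_j\varepsilon_je^{\mathrm ij\omega}\Big|^2,$$

whose expectation is at most $\Lambda m$ by (I2). Also $\sum_iEW_i^2\le\Lambda m^2/n\le\Lambda m$. Therefore $\operatorname{Var}(TS)\le T^2m\Lambda\le h\Lambda\to0$, which proves (20). ∎

PROOF OF LEMMA 5. Both $\int Vd\mu$ and $\Psi(e^{-V})$ are continuous in $V$ for the uniform distance, so we may work with all of $\mathcal V$.

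Let $\nu$ have density $e^{-V_0}$, where $V_0(x)=\sqrt x+\log2$. The relative entropy of $\mu$ with respect to $\nu$ is $\int V_0d\mu-H(\mu)$. By the variational formula of Donsker and Varadhan (1975), it equals

$$\sup_\chi\Big\{\int\chi\,d\mu-\log\int e^\chi d\nu\Big\}$$

over bounded continuous $\chi$. By bounded convergence, compactly supported $\chi$ suffice. Taking $V=V_0-\chi+\log\int e^\chi d\nu$ proves the first assertion.

For the second, let $f$ be a density with $\Psi(f)<\infty$. Conditioning $f$ on $[0,A]$ changes $\beta$ and $H$ by $o(1)$ as $A\to\infty$, by dominated convergence. So assume that $f$ has compact support, and put

$$f_k=(1-k^{-1})\,f*(k1_{[0,1/k]})+k^{-1}e^{-V_0}.$$

Then $-\log f_k\in\mathcal V$, and $f_k\Rightarrow f$ with bounded third moments, so $\beta(f_k)\to\beta(f)$. Concavity and translation invariance of $H$ give $\liminf H(f_k)\ge H(f)$. Hence $\limsup\Psi(f_k)\le\Psi(f)$. ∎
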